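# Iterated extended formulations via decision diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Kurokawa et al. turns linear constraints with integer coefficients into an extended formulation with one constraint per edge of a decision diagram. The output again has integer coefficients, so it can be compressed once more. We determine what such repetition gains. The least number of constraints reachable in any number of rounds equals the number of rules in a smallest unambiguous grammar for the rows. If $k$ rounds reach $N$ constraints, then one round reaches $(2N)^k$ and $k-1$ rounds reach $4N^2$. Both exponents are optimal, so every additional round can give a nearly quadratic saving. If unboundedly many rounds reach $N$ constraints, then the worst case for $j=o(\log N)$ rounds is $N^{(1+o(1))\log_3N/(2j)}$. As an application, the worst-case cost of converting a DNNF circuit of size $N$ into a nondeterministic read-once branching program, previously known to be $N^{\Theta(\log N)}$, is $N^{(1/2+o(1))\log_3N}$.

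## 1 Introduction

An optimization problem with a huge number of constraints can become tractable once the patterns repeated in those constraints are factored out. Kurokawa et al. [10] gave a general way to do this for problems

$$\min_{\boldsymbol x\in X} f(\boldsymbol x)\quad\text{s.t.}\quad \boldsymbol A\boldsymbol x\ge \boldsymbol b \tag{1}$$

with $m$ integer rows. They represent the rows as the paths of a non-deterministic zero-suppressed decision diagram (NZDD), introduce a variable for each node, and write one constraint for each edge.

The resulting problem again has the form (1). In this paper, we ask what happens when the method is applied repeatedly to its own output.

To see why a second round might help, suppose that the first diagram joins each of $p$ node pairs $(u_i,v_i)$ by $q$ parallel edges carrying the same linear forms $y_1,\dots,y_q$. This produces the $pq$ constraints $s_{u_i}+y_l\ge s_{v_i}$. A second round replaces them with the $p+q$ constraints

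$$s_{u_i}-s_{v_i}\ge t,\qquad t+y_l\ge0 .$$

The first diagram cannot simply merge the $p$ bundles, because a path would forget which $v_i$ to return to. The real question is whether a second round can beat *every* choice of a single diagram, and how far such gains continue.

Let $\sigma_k$ be the least number of constraints reachable in $k$ rounds, and let $\sigma_\infty=\min_k\sigma_k$. Our first result identifies $\sigma_\infty$ exactly, as the size of a smallest unambiguous grammar for the rows. It follows that $O(\log\log m)$ rounds come within a factor $\log_2m$ of this limit.

Our second result is the trade-off between rounds and size in Table 1. The lower bounds use only $0/1$ coefficients and place no ordering restriction on the diagrams.

**Table 1.** Worst-case number of constraints with fewer rounds. In the first two lines $k$ is fixed, and $\tilde\Omega$ hides logarithmic factors.

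| Rounds that reach $N$ | Rounds allowed | Upper bound | Lower bound |
|---|---|---|---|
| $k$ | $1$ | $(2N)^k$ | $\tilde\Omega(N^k)$ |
| $k+1$ | $k$ | $4N^2$ | $\tilde\Omega(N^2)$ |
| any number | $j$ | $N^{\log_3N/(2j)+O(1)}$ | $N^{(1-o(1))\log_3N/(2j)}$ |

Our third result applies the last line, with $j=1$, to knowledge compilation. It gives the leading constant in the quasi-polynomial gap between DNNF circuits and nondeterministic read-once branching programs.

## 2 Related work

NZDDs were introduced by Fujita et al. [5], and the formulation that we iterate is that of [10]. Extended formulations from dynamic programs on acyclic hypergraphs go back to Martin et al. [12], so it is known that a grammar gives a linear formulation. Our contribution is that iteration produces these formulations and nothing smaller. A related process in SAT solving is bounded variable addition [11], which repeatedly factors a product of clause sets through a new variable. Przybocki et al. [13] characterize its reach on 2-CNF formulas.

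Decomposable negation normal form (DNNF) circuits [3] of size $N$ can be simulated by nondeterministic read-once branching programs of size $N^{O(\log N)}$. This was shown by Beame and Liew [2] and Razgon [14], building on Beame et al. [1]. Razgon [15] proved a lower bound of $N^{\Omega(\log N)}$. We take from these simulations the idea of following a path through large subcircuits while copying the small ones. Ours differs in that it discards the root of the circuit and lets the path extend in two directions, which is the source of the base $3$.

The work closest to our lower bounds is on monotone arithmetic computation. Hrubeš and Yehudayoff [6] separated circuits from branching programs using labelled trees. Komarath et al. [9] showed that, for a fixed pattern graph and $q$ host vertices, the two complexities of the homomorphism polynomial are $\Theta(q^{\mathrm{tw}+1})$ and $\Theta(q^{\mathrm{pw}+1})$, where $\mathrm{tw}$ and $\mathrm{pw}$ are the treewidth and pathwidth of the pattern. We use the same exchange-and-count method, which goes back to Jerrum and Snir [7]. However, their pattern edges cost $q^2$ variables each, which would lose a factor of two in our exponents. We instead use shift registers whose lengths vary with the height in the tree, and analyse them by a recursive median argument.

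## 3 Preliminaries

We write a system of constraints as a nonempty family $F$ of nonempty subsets, called *rows*, of a finite set $\Sigma$. A symbol of $\Sigma$ stands for a constant or a term $cx_i$, and a row asserts that its terms have nonnegative sum. This is the encoding of [10] with one symbol for each pair of a coefficient and a variable.

**Definition 1 (NZDD [5, 10]).** An NZDD is a directed acyclic multigraph $G=(V,E)$ with a unique source (root), a unique sink (leaf), and labels $\Phi(e)\subseteq\Sigma$, such that:

1. the labels along any root–leaf path are pairwise disjoint;
2. different root–leaf paths have different unions of labels.

The family of these unions is denoted by $L(G)$.

A *round* chooses an NZDD with $L(G)=F$ and replaces $F$ by

$$R(G)=\{\Phi(e)\cup\{u^+,v^-\}: e=(u,v)\in E\}.$$

Here $u^+$ and $v^-$ are new symbols for $+s_u$ and $-s_v$. They are omitted for the root and the leaf, whose variables are zero. By [10, Theorem 1], $R(G)$ is an extended formulation of $F$. It has exactly $|E|$ rows.

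We let $\sigma_k(F)$ be the minimum number of rows after $k$ rounds. A diagram with no internal nodes changes nothing, so $\sigma_k$ is non-increasing in $k$. The number $\sigma_1(F)$ is the minimum number of edges of an NZDD for $F$. We also use it for auxiliary families that contain the empty set.

**Definition 2 (Grammar).** A grammar is a finite acyclic set of rules $A\to\alpha$, where the *head* $A$ is a nonterminal and the *body* $\alpha$ is a set of symbols and nonterminals. A start nonterminal occurs in no body. The vertices of a derivation tree are labelled with rules, and its *yield* is the multiset of symbols in their bodies. A grammar is *for $F$* if the yield map is a bijection from the derivation trees of the start nonterminal onto $F$. The minimum number of rules in such a grammar is $g(F)$.

We also need a tree parameter related to pathwidth and the Strahler number [4, 8]. The empty tree has *rank* $0$. A tree has rank at most $k$ if deleting the vertices of some path, possibly empty, leaves components of rank at most $k-1$. We use three elementary facts.

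- **(T1)** Passing to a subtree does not increase the rank.
- **(T2)** If deleting one vertex leaves three components of rank at least $k$, then the rank is at least $k+1$. Indeed, any path misses one of them.
- **(T3)** If a tree is oriented with all out-degrees at most one, then exactly one vertex has out-degree zero, and all edges point towards it.

## 4 Grammars as the limit of repeated compression

In this section, we characterize what unboundedly many rounds can achieve.

**Theorem 1.** *Every system $F$ satisfies $\sigma_\infty(F)=g(F)$.*

The intuition is that each original constraint is a sum of final constraints in which the auxiliary variables cancel in pairs. The cancellations form a tree, and we will root all these trees consistently.

Let $\mathcal R$ be a family of rows over $\Sigma$ and the symbols $s^\pm$ of some auxiliary variables. We call the latter symbols *ports*, and write $\bar a$ for the port opposite to $a$.

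An *assembly* is a finite tree whose vertices are labelled with rows. Each edge matches a port of one end with the opposite port of the other, and every port of every vertex is matched exactly once. Isomorphic assemblies are identified. The *yield* is the multiset of $\Sigma$-symbols in the tree.

An *$a$-branch* is defined in the same way, except that one port $a$, at a vertex called its *top*, is unmatched. Any $a$-branch and any $\bar a$-branch can be joined into an assembly.

We call $\mathcal R$ a *presentation* of $F$ if the yield map is a bijection from its assemblies onto $F$. It is *reduced* if every row occurs in some assembly and no row occurs twice in one assembly.

A grammar gives a presentation. The rule $A\to\alpha$ becomes the row consisting of the symbols of $\alpha$, the port $B^-$ for each nonterminal $B\in\alpha$, and the port $A^+$ unless $A$ is the start. By (T3), the assemblies are the derivation trees. We call the grammar reduced if this presentation is.

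**Lemma 1.** *If $\mathcal R$ arises from $F$ in $k\ge1$ rounds, then it is a presentation of $F$ whose assemblies have rank at most $k$. There is also a reduced presentation with the same rank bound and at most $|\mathcal R|$ rows.*

*Proof.* In an assembly, keep only the edges belonging to variables of the last round. Each component is then a root–leaf path of the last diagram. By Definition 1, contracting these components is a yield-preserving bijection onto the assemblies of the preceding system. After $k$ contractions we obtain the rows of $F$.

For $k=1$, the assemblies are paths. For $k>1$, deleting the edges of first-round variables leaves trees of rank at most $k-1$, by induction applied to the system after the first round. The deleted edges join these trees in a chain, so one path contains all of those edges. Deleting that path and using (T1) proves the rank bound.

Among the presentations with this rank bound and at most $|\mathcal R|$ rows, choose one of minimum total row length. Every row is used. Suppose that a row labels two vertices $u,u'$ of an assembly. Let $a$ be the port of $u$ leading towards $u'$, and let $a'$ be the port of $u'$ leading towards $u$.

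If $a\ne a'$, then the branch attached at port $a$ of $u'$ is a proper part of the branch attached at port $a$ of $u$. Repeatedly substituting the larger for the smaller gives infinitely many assemblies, which is impossible.

So $a=a'$, and the assembly contains two disjoint $a$-branches. Any $a$-branch can replace both, so every $a$-branch has empty yield. By injectivity of the yield map, there is only one such branch, say $B$.

Delete the rows containing $a$, and erase $\bar a$ from the other rows. Distinct rows remain distinct, since rows $r$ and $r\cup\{\bar a\}$ would have given two assemblies with the same yield. On assemblies, this operation cuts off the copies of $B$. A nonempty tree remains because the rows of $F$ are nonempty, and reattaching the copies reverses the operation. We obtain a shorter presentation with the same rank bound, a contradiction. ∎

For a port $a$ occurring in a reduced presentation, let $\mathcal R_a$ be the set of rows that occur in $a$-branches.

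**Lemma 2.** *Let $\mathcal R$ be reduced.*

1. *For each row $r$, the set $\{r\}$ and the sets $\mathcal R_{\bar b}$, over the ports $b\in r$, are pairwise disjoint.*
2. *If $a\ne b$ are ports of one row, then $\mathcal R_{\bar b}\subsetneq\mathcal R_a$.*
3. *Erasing $a$ from the rows of $\mathcal R_a$ gives a reduced presentation $\mathcal R_a^\circ$, with $|\mathcal R_a|$ rows, whose assemblies are the $a$-branches.*

*Proof.* Branches can be attached independently at the ports of $r$. Since no assembly repeats a row, this proves the first claim. Leaving the port $a$ unmatched proves the second.

For the third, fix an $\bar a$-branch $O$. Call a port *upward* if it is $a$, or if it points towards the top in some $a$-branch. For every upward port $c$, some $\bar c$-branch contains $O$. No assembly contains $O$ twice. Therefore opposite ports are never both upward, and no row has two upward ports.

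Each row of $\mathcal R_a$ thus has exactly one upward port, and its other ports are opposites of upward ports. In particular, erasing $a$ keeps the rows distinct. By (T3), an assembly of $\mathcal R_a^\circ$ has exactly one vertex from which $a$ was erased, so it is an $a$-branch.

Conversely, the first claim shows that $\bar a$ does not occur in $\mathcal R_a$. Hence an $a$-branch contains $a$ only at its top, and is an assembly of $\mathcal R_a^\circ$. Attaching $O$ shows that these branches have distinct yields and repeat no symbol or row. ∎

By Lemma 2, ordering the ports by $|\mathcal R_a|$, with ties broken arbitrarily, gives a total order satisfying

$$\bar b\prec a\quad\text{whenever }a\ne b\text{ are ports of one row.}\tag{2}$$

For any total order satisfying (2), call a port $a$ *small* if $a\prec\bar a$.

**Lemma 3.** *Every assembly of a reduced presentation has exactly one vertex without a small port, called its centre. Every other vertex has one small port, which points towards the centre. After changing the signs of some variables, the presentation is that of a grammar.*

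*Proof.* Two small ports $a,b$ in one row would give $\bar b\prec a\prec\bar a\prec b\prec\bar b$. Each edge uses exactly one small port, so (T3) applies. Make the small ports positive, and read each row as a rule whose head is the variable of its small port, or the start if there is none. The grammar is acyclic by (2). ∎

For the converse, call a grammar *$j$-stratified* if its nonterminals have levels in $\{1,\dots,j\}$, the start has level $1$, and the nonterminals in each body have pairwise distinct levels, none smaller than that of the head.

**Lemma 4.** *If $\Gamma$ is a $j$-stratified grammar for $F$, then $\sigma_j(F)\le|\Gamma|$.*

*Proof.* Discard unused rules. To define $\Gamma_i$, keep the rules whose head is the start or has level at most $i$. In their bodies, replace the nonterminals of level greater than $i$ by their yields in all possible ways. Different replacements give different rules, since $\Gamma$ is unambiguous. Thus each $\Gamma_i$ is a grammar for $F$, the rows of $\Gamma_0$ form $F$, and $\Gamma_j=\Gamma$.

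Build a diagram $G_i$ whose internal nodes are the level-$i$ nonterminals other than the start. Each rule of $\Gamma_i$ gives one edge. The edge starts at the head if that is an internal node, and at the root otherwise. It ends at the level-$i$ nonterminal of the body if there is one, and at the leaf otherwise. Its label is the rest of the row.

The root–leaf paths correspond bijectively to the rules of $\Gamma_{i-1}$. Hence $G_i$ is an NZDD for the rows of $\Gamma_{i-1}$, and $R(G_i)$ consists of the rows of $\Gamma_i$. ∎

We often combine Lemma 4 with the following *splitting* step. Suppose that levels never decrease from head to body, and that each body has at most one nonterminal of the head's level. Replace each rule having $d\ge2$ nonterminals of larger level by a chain of $d$ rules, linked by new nonterminals of the head's level. The result is stratified.

*Proof of Theorem 1.* Lemmas 1 and 3 give $g\le\sigma_\infty$. Conversely, give each nonterminal of a smallest grammar its own level, in topological order, and apply Lemma 4. ∎

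**Corollary 1.** *If $F$ has $m\ge2$ rows and $j=1+\lfloor\log_2\log_2m\rfloor$, then $\sigma_j(F)\le\sigma_\infty(F)\log_2m$.*

*Proof.* By the preceding proof, some smallest grammar is reduced. Every nonterminal other than the start has at least two rules, since otherwise substituting its body would save a rule. So the number $m(A)$ of derivation trees of $A$ is always at least $2$. It is also at least the product of the numbers $m(B)$ over any body of $A$.

Give $A$ the level $j-\lfloor\log_2\log_2m(A)\rfloor$. Each body has at most one nonterminal of the head's level, and at most $\log_2m$ nonterminals in all. Split the rules and apply Lemma 4. ∎

The limit can still be far above the extension complexity. The constraints $\sum_{e\in M}x_e\ge1$, over the perfect matchings $M$ of $K_{r,r}$, have a formulation with $r^2+1$ inequalities by LP duality. A grammar for them with $g$ rules gives a monotone circuit for the permanent with $O(g(g+r^2))$ operations. Such circuits need $r(2^{r-1}-1)$ multiplications [7], so $\sigma_\infty=2^{\Omega(r)}$.

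## 5 Simulating many rounds by few

In this section, we prove the upper bounds of Table 1.

**Theorem 2.** *Let $1\le j\le k$ and $t=\lceil k/j\rceil$. Then*

$$\sigma_j(F)\le(2\sigma_k(F))^{\min\{k-j+1,\;t+\log_2t+3\}}.$$

**Theorem 3.** *If $\sigma_\infty(F)\le N$ and $N\ge2$, then for every $j\ge1$,*

$$\sigma_j(F)\le N^{\log_3N/(2j)+O(1)},$$

*where the implied constant is absolute.*

We first treat a single round and then combine rounds.

### 5.1 Construction of a single NZDD

The idea is to walk along one path of each assembly and insert private diagrams for the branches hanging from it. The path and its direction must be determined uniquely, so that no row is represented twice.

**Lemma 5.** *Let $\mathcal R$ be a reduced presentation of $F$ with $N$ rows, and let $K\ge1$. Suppose that some ports are designated light, so that:*

- *(a) if $a\ne b$ are ports of one row and $a$ is light, then $\bar b$ is light;*
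- *(b) each row has at most two ports $b$ for which $\bar b$ is not light;*
- *(c) for every light $a$, the yields of the $a$-branches have an NZDD with at most $K|\mathcal R_a|$ edges.*

*Then $\sigma_1(F)\le2KN^2$. If no port is light, then $\sigma_1(F)\le2N$.*

*Proof.* Put the light ports first, and order each of the two classes by $|\mathcal R_a|$. By (a), this order satisfies (2), so Lemma 3 applies. Call a port *pendant* if it is small and light. A *spine row* is a row with no pendant port. A port $b$ of a spine row is a *link* if $\bar b$ is not pendant.

For a link $b$, the smaller of $b,\bar b$ is not light, so neither is light. By (b), a spine row has at most two links.

Root an assembly at its centre. By (a), if a vertex has a pendant port, then so do all its descendants. The vertices labelled with spine rows therefore form a subtree containing the centre, and the edges of this subtree are exactly those matching links. It is a path, which we call the spine.

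Create a root, a leaf, and one node for each link. For each spine row $r$, list its links and pad the list with blanks to obtain a pair $(b,c)$. Add a connection from node $b$ to node $\bar c$, where a blank first entry means the root and a blank second entry means the leaf. The connection is an edge labelled $r\cap\Sigma$, followed in series by fresh copies of the diagrams from (c), one for the branch at each non-link port of $r$. If $r$ has a small port, also add the connection for the reversed pair $(c,b)$.

A root–leaf walk now specifies an assembly together with a direction of its spine. The centre permits exactly one direction, while the other vertices permit both. So the walks correspond bijectively to the assemblies, with the same yields. Delete everything that lies on no such walk. There are finitely many walks, so the remaining graph is acyclic and is an NZDD for $F$.

There are at most $2N$ connections. By Lemma 2, each has at most $1+K(N-1)\le KN$ edges. If no port is light, each has one edge. ∎

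**Lemma 6.** *Let $\mathcal R$ be a reduced presentation of $F$ with $N$ rows.*

1. *If all assemblies have rank at most $k$, then $\sigma_1(F)\le(2N)^k$.*
2. *Let $p\ge q\ge0$ be integers. If $N\le3^p$ and every assembly has at most $3^{p-q}+1$ vertices of degree one, then $\sigma_1(F)\le3^{(p^2-q^2)/2+4p+3}$.*

*Proof.* For the first claim, use induction on $k$. Call $a$ light if every $a$-branch has rank at most $k-1$. Condition (a) follows from (T1). Condition (b) follows from (T2), because the branches at a row can be chosen independently. For $k=1$, no port is light. For $k>1$, induction applied to $\mathcal R_a^\circ$ gives (c) with $K=2^{k-1}N^{k-2}$. Lemma 5 gives the claim.

For the second claim, let $\theta=3^q$. A *tip* is a vertex whose row has exactly one port. Define

$$w(\mathcal R)=|\mathcal R|+\theta\cdot(\text{maximum number of tips in an assembly}),$$

$$w(a)=|\mathcal R_a|+\theta\cdot(\text{maximum number of tips in an }a\text{-branch}).$$

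By Lemma 2 and the independent choice of branches, $w(\bar b)\le w(a)$ for distinct ports $a,b$ of a row. For the same reasons, the sum of $w(\bar b)$ over the ports $b$ of a row is at most $w(\mathcal R)$. Erasing $a$ creates at most one tip in an $a$-branch, so $w(\mathcal R_a^\circ)\le w(a)+\theta$.

Set

$$M_i=(3^i+\tfrac32)\theta,\qquad K_i=2\prod_{l=1}^i(3^{l+1}\theta).$$

We show by induction that every reduced presentation with $w(\mathcal R)\le M_i$ has an NZDD with at most $K_i|\mathcal R|$ edges for its yields.

For $i=0$, the assemblies have at most two tips. They are paths, and the first claim applies. For $i\ge1$, call $a$ light if $w(a)\le M_i/3$. The inequalities above give (a) and (b). Since $M_i/3+\theta=M_{i-1}$, induction gives (c) with $K=K_{i-1}$. Lemma 5 completes the step, because $2|\mathcal R|\le2M_i\le3^{i+1}\theta$.

The given presentation has weight at most $2\cdot3^p+\theta\le M_{p-q+1}$. Therefore

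$$\sigma_1(F)\le2\cdot3^p\cdot3^{(q+2)+\dots+(p+2)}\le3^{(p^2-q^2)/2+4p+3}.\qquad∎$$

### 5.2 Extension to several rounds

Let $\Gamma$ be a reduced grammar for $F$ with at most $N$ rules. Assign levels in $\{1,\dots,j\}$ that never decrease from head to body, with the start at level $1$. For a nonterminal $A$, let $\Gamma_A$ be the grammar with start $A$ in which nonterminals of larger level are regarded as symbols and unused rules are discarded.

**Lemma 7.** *Each $\Gamma_A$ is a reduced grammar for some family $F_A$, and $\sigma_j(F)\le N^2\max_A\sigma_1(F_A)$.*

*Proof.* No nonterminal occurs twice in a derivation of $\Gamma$. Indeed, two occurrences cannot be nested, and expanding both in the same way would repeat a rule. Every derivation of $\Gamma_A$ extends to one of $\Gamma$, so it repeats no symbol or rule. Two derivations of $\Gamma_A$ with equal yields would extend to two derivations of $\Gamma$ with equal yields. This proves the first assertion.

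For each $A$, take a smallest NZDD for $F_A$. Regard its root as $A$ and its internal nodes as new nonterminals of the same level. Turn each edge $e=(u,v)$ into the rule $u\to\Phi(e)\cup\{v\}$, omitting $v$ if it is the leaf.

Together these rules form a grammar for $F$. There are at most $N$ diagrams, and splitting multiplies the number of rules by at most $N$. Apply Lemma 4. ∎

*Proof of Theorem 2.* Let $N=\sigma_k(F)$, and take an optimal sequence of $k$ rounds. Applying Lemmas 1 and 6 to the system obtained after $j-1$ rounds gives the exponent $k-j+1$.

For the other exponent, Lemmas 1 and 3 give a reduced grammar with at most $N$ rules whose derivation trees have rank at most $k$. Let $\rho(A)$ be the largest rank of a derivation tree of $A$. Give the start level $1$, and give every other $A$ the level $j+1-\lceil\rho(A)/t\rceil$.

Let $A$ have level $i$, put $h=(j-i)t$, and let $U$ be a derivation tree of $\Gamma_A$ with at least two vertices. Complete $U$ to a derivation of $A$ in $\Gamma$. Then replace the subtree at each childless vertex of $U$ by a derivation of the same nonterminal with rank greater than $h$. The resulting tree $T$ has rank at most $h+t$ and contains $U$ as an unlabelled tree.

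Perform $t$ stages of path deletion on $T$, so that each remaining component $C$ has rank at most $h$. At most $t$ edges leave $C$, since each stage adds at most one.

Consider the childless vertices of the subtree $C\cap U$. The subtrees of $T$ rooted at them are disjoint and have rank greater than $h$, so each contains an edge leaving $C$. There are therefore at most $t$ such vertices.

A rooted tree with at most $t$ childless vertices has rank at most $1+\log_2t$. To see this, delete the path from the root that always enters a child subtree with the most childless vertices. Every remaining component has at most half of them.

Hence $U$ has rank at most $t+1+\log_2t$. Lemmas 6 and 7 give $\sigma_j(F)\le N^2(2N)^{t+1+\log_2t}$. ∎

*Proof of Theorem 3.* Take a reduced grammar with at most $N$ rules. Let $|A|$ be the number of rules occurring in derivations of $A$. Put

$$P=\lceil\log_3N\rceil,\qquad p_i=\left\lceil P\sqrt{1-i/j}\right\rceil\quad(0\le i\le j).$$

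Give the start level $1$. Give every other $A$ the least level $i\ge1$ with $|A|\ge3^{p_i}$, which exists since $p_j=0$.

If $A$ has level $i$, then $|A|\le3^{p_{i-1}}$. In a derivation tree of $\Gamma_A$, each childless vertex other than the root has a head $B$ with $|B|\ge3^{p_i}$. The sets of rules counted by these numbers $|B|$ are disjoint, because the grammar is reduced. So the tree has at most $3^{p_{i-1}-p_i}+1$ vertices of degree one.

Since $p_{i-1}^2-p_i^2\le P^2/j+2P+1$, Lemmas 6 and 7 give

$$\sigma_j(F)\le N^2\,3^{P^2/(2j)+5P+4}=N^{\log_3N/(2j)+O(1)}.\qquad∎$$

## 6 Linear constraints that need many rounds

In this section, we prove the lower bounds of Table 1.

**Theorem 4.** *For every $k\ge1$ and infinitely many $n$, there is a $0/1$ system $F$ in $n$ variables with $\sigma_k(F)\le2n$ and*

$$\sigma_j(F)\ge\left(\frac{n}{3^k\log_2n}\right)^{\lceil k/j\rceil}\qquad\text{for all }j\ge1.$$

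**Theorem 5.** *For every sufficiently large $N$, there is a $0/1$ system $F$ with $\sigma_\infty(F)\le N$ and*

$$\sigma_j(F)\ge N^{(\log_3N-O(\log\log N))/(2j)}\qquad\text{for all }j\ge1.$$

Both theorems use the same construction. We write a bit at each vertex of a tree, and each symbol records a short window of consecutive bits. A grammar needs to remember only one window at a time. We show that a single diagram must at some point remember about $k$ windows, and that $j$ rounds can only divide this information among $j$ rows.

**The system.** Choose integers $1\le\ell_1\le\dots\le\ell_k$ with $\ell_{i+1}\le2\ell_i$. A *stem* is a path of $\ell_k+1$ vertices, rooted at one end. The tree $H_1$ is a stem. The tree $H_i$ is a stem with three copies of $H_{i-1}$ attached below its last vertex. Let $H=H_k$. We call its vertices *positions*, and write $\pi(v)$ for the parent of $v$.

If $v$ lies in the stem of a copy of $H_i$, its *window* $W(v)$ consists of its $\ell_i$ nearest proper ancestors, or all of them if there are fewer. Then

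$$W(v)\subseteq W(\pi(v))\cup\{\pi(v)\}.\tag{3}$$

The variables are indexed by pairs $(v,y)$ with $y\in\{0,1\}^{W(v)\cup\{v\}}$. The system $F$ consists of the constraints

$$\sum_{v\in V(H)}x_{v,\;z|_{W(v)\cup\{v\}}}\ge0\qquad\text{for all }z\in\{0,1\}^{V(H)}.$$

Its number of variables satisfies

$$n\le(\ell_k+1)\sum_{i=1}^k3^{k-i}2^{\ell_i+1}.\tag{4}$$

For each symbol $(v,y)$, take the rule

$$[v,y|_{W(v)}]\to\{(v,y)\}\cup\{[c,y|_{W(c)}]:c\text{ a child of }v\}.$$

By (3), these rules are well defined, and their derivations correspond bijectively to the vectors $z$. They form a grammar for $F$ with $n$ rules.

Keep the level constant along stems. At each branching position, let one child keep the level and increase the levels of the other two by one. This uses $k$ levels, and splitting at most doubles the number of rules. Hence

$$\sigma_\infty(F)\le n,\qquad \sigma_k(F)\le2n.\tag{5}$$

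For $X\subseteq V(H)$, let $\partial X$ be the set of non-root positions $v$ such that exactly one of $v,\pi(v)$ lies in $X$. Write $W(C)=\bigcup_{v\in C}W(v)$.

**Lemma 8.** *Every linear order of the positions has an initial segment $X$ and nonempty sets $C_1,\dots,C_k\subseteq\partial X$ such that the sets $W(C_i)$ are pairwise disjoint and $|W(C_i)|\ge\ell_{\max\{i-2,1\}}$. All positions in these sets have windows of full length.*

*Proof.* The *time* of a copy of $H_1$ is the place in the order of the earlier of its two lowest positions. The time of a copy of $H_i$ is the median of the times of its three subcopies. Disjoint copies have different times.

Let $\tau$ be the time of $H$, and let $X$ be the initial segment ending at $\tau$. There is a chain $H=Q_k\supset\dots\supset Q_1$, where $Q_i$ is a copy of $H_i$ with time $\tau$. The lowest position of $Q_1$ lies in $\partial X$, and its window lies in $Q_1$. Let $C_1$ consist of that position.

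Call a proper copy *contrary* in either of two cases:

- its time is less than $\tau$ and the parent of its root is outside $X$;
- its time is greater than $\tau$ and the parent of its root is in $X$.

The stem of a contrary copy of $H_1$ meets $\partial X$, because it contains a position on the opposite side of $X$ from that parent.

We claim that if $B$ is a contrary copy of $H_i$ whose stem misses $\partial X$, then some $C\subseteq\partial X$ satisfies

$$W(C)\subseteq B,\qquad |W(C)|\ge\ell_{i-1}.$$

Here $i\ge2$, and the whole stem is on the same side of $X$ as its parent. By the definition of the median, two subcopies of $B$ are contrary. If the stem of one contains some $v\in\partial X$, take $C=\{v\}$. Its window has size $\ell_{i-1}$ and stays inside $B$, since stems are longer than windows. Otherwise $i\ge3$, and induction applies to both subcopies. The union of the resulting sets has windows covering at least $2\ell_{i-2}\ge\ell_{i-1}$ positions. This proves the claim.

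For $i\ge2$, consider the two subcopies of $Q_i$ other than $Q_{i-1}$. Their times are on opposite sides of $\tau$, and their roots have the same parent. So one of them is contrary. If its stem meets $\partial X$, let $C_i$ consist of one such position. Otherwise obtain $C_i$ from the claim. In both cases $W(C_i)$ has the required size and lies in $Q_i\setminus Q_{i-1}$. ∎

**Lemma 9.** *The vertices of a tree of rank at most $j$ can be ordered so that, for each vertex $u$, some set of at most $j$ vertices meets every path from a vertex $u'\le u$ to a vertex $u''\ge u$.*

*Proof.* Take a path witnessing the rank. (If it is empty, apply induction directly.) List its vertices in order, following each by the components hanging from it, one after another and each ordered inductively. If $u$ is on the path, take $\{u\}$. Otherwise take the set given by induction in the component of $u$, together with the vertex from which that component hangs. ∎

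**Lemma 10.** *Suppose that the assemblies of $\mathcal R$ have rank at most $j$ and that their yields are exactly the rows of $F$, possibly with repetitions. Then*

$$|\mathcal R|\ge2^{(\ell_1+\dots+\ell_{k-2})/j}.$$

*If all $\ell_i$ equal $\ell$, then also $|\mathcal R|\ge2^{\ell\lceil k/j\rceil}$.*

*Proof.* Discard unused rows. In an assembly, each position $v$ is *carried* by the unique vertex whose row contains a symbol $(v,\cdot)$. A vertex *separates* $v$ if it lies on the path between the carriers of $v$ and $\pi(v)$, endpoints included.

All $a$-branches carry the same positions, namely those missing from any fixed $\bar a$-branch. So the set of positions separated by a vertex depends only on its row $r$. Denote this set by $S(r)$.

We claim that $r$ determines $z|_{W(v)}$ for each $v\in S(r)$. By (3), the symbols at $v$ and at $\pi(v)$ both record these bits. If either symbol belongs to $r$, the claim is immediate. Otherwise they lie in different branches at $r$. Given two assemblies containing $r$, take the branch carrying $v$ from the first and everything else from the second. The new yield is a row of $F$, so the two assemblies agree on $W(v)$.

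Consequently, $r$ occurs in assemblies for at most a fraction $2^{-|W(S(r))|}$ of the vectors $z$.

Now fix an assembly and order its vertices by Lemma 9. Order the positions by their carriers, breaking ties arbitrarily, and take $X,C_1,\dots,C_k$ from Lemma 8. Apply Lemma 9 to the carrier of the last position of $X$. It gives at most $j$ rows of the assembly whose sets $S(r)$ cover $\partial X$. One of these rows satisfies

$$|W(S(r))|\ge\frac1j\sum_{i=1}^k|W(C_i)|\ge\frac{\ell_1+\dots+\ell_{k-2}}j.$$

If all lengths equal $\ell$, choose one position from each $C_i$. Some row separates at least $\lceil k/j\rceil$ of them, so it has $|W(S(r))|\ge\ell\lceil k/j\rceil$.

Thus every $z$ has an assembly containing such a row. A union bound over the rows proves both inequalities. ∎

*Proof of Theorem 4.* Set every $\ell_i=\ell$. By the construction and (4),

$$2^{\ell+1}\le n\le3^k(\ell+1)2^\ell,$$

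so $2^\ell\ge n/(3^k\log_2n)$. Combine (5) with Lemmas 1 and 10, and let $\ell$ grow. ∎

*Proof of Theorem 5.* Let $k$ be the largest integer with $12k^23^k\le N$, so that $k=\log_3N-O(\log\log N)$. Set $\ell_i=\lceil i\log_23\rceil$. Then $\ell_{i+1}\le\ell_i+2\le2\ell_i$, and (4) gives $n\le12k^23^k$. By (5) and Lemmas 1 and 10,

$$\sigma_\infty(F)\le N,\qquad\sigma_j(F)\ge3^{(k-1)(k-2)/(2j)}.\qquad∎$$

The systems of Theorem 4 have $m=2^{(\ell+1)(3^k-1)/2}$ rows, which is polynomial in $n$ for fixed $k$. They also show that the number of rounds in Corollary 1 has the right order. Taking $\ell=k^2$ and letting $k$ grow gives

$$k=(1-o(1))\log_3\log_2m,\qquad \sigma_{k-1}\ge2^{2\ell}\ge(\sigma_\infty\log_2m)^{2-o(1)}.$$

## 7 Application to read-once branching programs

A DNNF is a circuit of AND and OR gates over literals in which the inputs of each AND gate involve disjoint sets of variables. It is *deterministic* if the inputs of each OR gate are mutually exclusive.

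A nondeterministic read-once branching program is an acyclic graph with a source and a sink, some of whose edges carry literals, such that no path mentions a variable twice. It accepts an assignment that satisfies some source–sink path. It is *unambiguous* if that path is always unique. We measure size by the number of wires or edges.

**Corollary 2.** *Every DNNF of size $N\ge2$ has an equivalent nondeterministic read-once branching program of size $N^{\frac12\log_3N+O(1)}$. The program can be taken unambiguous if the DNNF is deterministic. Conversely, some deterministic DNNFs of size at most $N$ require programs of size $N^{\frac12\log_3N-O(\log\log N)}$, even when ambiguity is allowed.*

*Proof.* Eliminate constants and regard the gates as nonterminals. Use one rule for each literal gate, each AND gate, and each input wire of an OR gate. Add a private symbol to every rule. By the disjointness condition, no gate occurs twice in a derivation. So this is a grammar in the sense of Definition 2, with $O(N)$ rules.

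Apply Theorems 1 and 3 with $j=1$. In the resulting NZDD, erase the private symbols and subdivide the edges so that each carries at most one literal. The paths correspond bijectively to the derivations of the circuit. If the circuit is deterministic, each accepted assignment satisfies exactly one derivation.

For the converse, take the system $F$ from Theorem 5 and the Boolean function that accepts the characteristic vectors of its rows. In the $n$-rule grammar, replace each symbol $(v,y)$ by the conjunction saying that it is the only true variable at position $v$. Sharing prefix and suffix conjunctions of negative literals gives a deterministic DNNF of size $O(n)$.

All accepted vectors have the same number of ones, so every source–sink path of a program for this function mentions every variable. Keeping only the positive literals gives a diagram $G$ for $F$ that satisfies the first condition of Definition 1. The assemblies of $R(G)$ are paths. Lemma 10 allows repeated yields, so it applies with $j=1$ and gives the bound. ∎

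## 8 Conclusion

We showed that repeating the NZDD-based extended formulation converges exactly to the smallest unambiguous grammar for the constraints, and that each additional round can save a nearly quadratic amount. We also determined the worst-case distance from the limit after $j=o(\log N)$ rounds, including the leading constant in the exponent.

For fixed $1<j<k-1$, Theorems 2 and 4 determine the exponent relating $\sigma_j$ to $\sigma_k$ only up to an additive $\log_2\lceil k/j\rceil+3$, and its exact value remains open. Our results concern optimal diagrams. We have not measured how much of the gain existing heuristics obtain on real data.
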